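# PENALTY SELECTION BY MARGINAL LIKELIHOOD: ORACLE PROPERTIES AND IMPROPER PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Garcia, Ibrahim and Zhu (2010) tune a penalized likelihood with missing data by treating the regression coefficients as random effects, with density proportional to exp(−penalty), and maximizing the marginal likelihood. We determine when this gives the oracle property in regular models of fixed dimension that have both zero and nonzero coefficients. For concave penalties $\lambda^2\rho(|\beta|/\lambda)$ with $\rho'(0+)=1$ and $\rho(x)/\log x$ eventually monotone, it does so if and only if the random effects density, before truncation, is improper for every $\lambda$. Each nonzero coefficient is then charged the BIC penalty, to first order. For SCAD we also find the second and third order terms. For the adaptive LASSO the oracle property holds if and only if the weight exponent exceeds one, so the customary exponent fails. In normal linear models with orthonormal design, growing dimension and signals of constant size, we obtain sharp selection thresholds in the ratio of zero to nonzero coefficients. The adaptive LASSO breaks down at a ratio of order $\log n$, whereas SCAD succeeds at all ratios above a multiple of $\log^3p$.

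*Key words and phrases:* Adaptive LASSO, empirical Bayes, improper prior, missing data, oracle property, SCAD.

## 1. Introduction

The smoothly clipped absolute deviation penalty (SCAD) (Fan and Li (2001)) and the adaptive LASSO (ALASSO) (Zou (2006)) yield estimates that behave as if the true model were known, provided that the penalty parameter tends to zero at a suitable rate. This rate is usually enforced by a criterion such as BIC (Wang, Li and Tsai (2007)), into which the analyst has written a factor $\log n$.

With missing data, BIC can be hard to evaluate, and Garcia, Ibrahim and Zhu (2010) proposed two substitutes. They developed asymptotic theory for the first, the IC$_Q$ criterion. The second, the *random effects penalty estimator*, regards the penalty as the negative log density of the coefficients and estimates its parameter by marginal likelihood. It was studied only numerically. It contains no factor $\log n$, and it has two irregular features. The SCAD density is not integrable and has to be truncated, and the ALASSO density depends on the data. In their simulations the SCAD version was close to the oracle at low noise, while the ALASSO version overfitted throughout.

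The closest theory is that of Petrone, Rousseau and Scricciolo (2014) and Rizzelli, Rousseau and Petrone (2024). They show that a marginal likelihood estimate of a hyperparameter approaches the value that maximizes the prior density at the true parameter. This covers the Bayesian LASSO of Park and Casella (2008). Selection by a posterior mode, however, depends on the rate at which the penalty vanishes, and we shall see that for ALASSO even the limit can differ from that value. Other work derives tuning criteria from Bayesian approximations. Yuan and Lin (2005) add a point mass to the Laplace prior, Zhou, Armagan and Dunson (2012) use Laplace approximations on the active set for penalties with proper priors, and Hui, Warton and Foster (2015) obtain a consistent information criterion for ALASSO. To our knowledge, it is not known when the exact marginal likelihood of a concave or adaptive penalty selects the right model.

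This paper answers that question. In regular models of fixed dimension, and under a mild condition on the growth of a concave penalty, the estimator settles at the boundary between the penalty levels that give proper densities and those that do not. The oracle property holds exactly when this boundary is at infinity. Thus the nonintegrability of the SCAD density, which looks like a technical defect, is the reason that the method works. For ALASSO we show that the observed overfitting persists in the limit, and that any weight exponent above one removes it. When the dimension grows in an orthonormal design, the two penalties react in opposite ways: many irrelevant covariates ruin ALASSO and help SCAD.

Section 2 defines the estimators, and Section 3 states the results. Examples are given in Section 4 and some discussion in Section 5. All proofs are in the Appendix.

## 2. Penalty Selection for Regression Models with Missing Data

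### 2.1. Model formulation

Let $\ell_n(\eta)=\sum_{i=1}^n\log f(D_{o,i}|\eta)$ be the observed data log-likelihood, where $\eta=(\beta,\psi)$ and $\beta\in R^p$. The unpenalized parameter $\psi$ contains any intercept and dispersion parameters, along with the parameters of the covariate distribution and of the missing data mechanism. We set $\ell_n=-\infty$ outside the parameter space.

The true value is $\eta^*$, with $\beta^*=(\beta^*_{(1)},\beta^*_{(2)})$. The $p_1$ entries of $\beta_{(1)}^*$ are nonzero, and the $p_2=p-p_1$ entries of $\beta^*_{(2)}$ are zero. We write $\hat\eta_0=(\hat\beta_0,\hat\psi_0)$ for the maximum likelihood (ML) estimate, and $\hat\eta_T$ for the ML estimate subject to $\beta_{(2)}=0$. Except in Section 3.3, the dimension is fixed and we assume the following.

**(C1)** The point $\eta^*$ is interior, $p_1\ge1$ and $p_2\ge1$.

**(C2)** For each $\delta>0$ there is a $\delta'>0$ such that $\sup_{|\eta-\eta^*|\ge\delta}\ell_n(\eta)\le\ell_n(\eta^*)-\delta'n$ with probability tending to one.

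**(C3)** On a neighborhood of $\eta^*$, $\ell_n$ is twice continuously differentiable and $-n^{-1}\nabla^2\ell_n(\eta)\to J(\eta)$ uniformly in probability. Here $J(\cdot)$ is continuous, $J=J(\eta^*)$ is positive definite, and $n^{-1/2}\nabla\ell_n(\eta^*)\to N(0,J)$ in distribution.

The missing data mechanism may be nonignorable, as long as these conditions hold.

### 2.2. Penalized likelihood

The penalized estimate $\hat\eta_\lambda$ is a global maximizer of $\ell_n(\eta)-n\sum_jp_{\lambda,j}(|\beta_j|)$. The *concave penalties* that we consider are

$$p_{\lambda,j}(x)=p_\lambda(x)=\lambda^2\rho(x/\lambda),\qquad p_0\equiv0,\tag{2.1}$$

where $\rho$ satisfies the following condition.

**(P)** The function $\rho$ is concave and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\rho(0)=\rho(0+)=0$ and $\rho'(0+)=1$. The ratio $\rho(x)/\log x$ is monotone for large $x$, with limit $c\in[0,\infty]$.

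We call $\rho$ *flat* if $\rho(x)=A$ for all $x\ge a$. SCAD is flat with $A=(a+1)/2$, and the minimax concave penalty (MCP) of Zhang (2010) is flat with $A=a/2$. The *ALASSO penalty* with exponent $\gamma>0$ is

$$p_{\lambda,j}(x)=\lambda|\hat\beta_{0j}|^{-\gamma}x.\tag{2.2}$$

### 2.3. Penalty selection procedure

Let $f_j(\cdot|\lambda,n)$ be the probability density proportional to $\exp\{-np_{\lambda,j}(|\beta_j|)\}$. For (2.1) it is truncated to $[-\bar\beta,\bar\beta]$, where $\bar\beta>\max_j|\beta_j^*|$ is fixed. For (2.2) it is not truncated. The random effects penalty estimator $\hat\lambda$ is a maximizer of

$$\sup_\psi\int e^{\ell_n(\beta,\psi)}\prod_{j=1}^pf_j(\beta_j|\lambda,n)\,d\beta .\tag{2.3}$$

We write $\tilde\eta=\hat\eta_{\hat\lambda}=(\tilde\beta,\tilde\psi)$. We say that $\tilde\eta$ has the *oracle property* if $\Pr(\tilde\beta_{(2)}=0)\to1$ and $\sqrt n(\tilde\eta-\hat\eta_T)\xrightarrow{p}0$.

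Under (P), the untruncated function $\exp\{-np_\lambda(|\beta|)\}$ is integrable when $n\lambda^2>1/c$, and is not integrable when $n\lambda^2<1/c$. Hence $1/c$ is the boundary of propriety, and the density is improper for every $\lambda$ exactly when $c=0$.

## 3. Theoretical Results

### 3.1. Concave penalties

**Theorem 1.** *Under* (C1)–(C3) *and* (P), *we have $n\hat\lambda^2\xrightarrow{p}1/c$, with $1/0=\infty$ and $1/\infty=0$. Moreover, the following hold.*

(i) *If $c=0$, then $\tilde\eta$ has the oracle property.*

(ii) *If $0<c<\infty$, then $\limsup_n\Pr(\tilde\beta_j=0)<1$ for each $j>p_1$.*

(iii) *If $c=\infty$, then $\sqrt n(\tilde\eta-\hat\eta_0)\xrightarrow{p}0$ and $\Pr(\tilde\beta_j=0)\to0$ for each $j$.*

(iv) *If $c<\infty$, then*

$$\frac{n\hat\lambda^2\rho(\sqrt n)}{\log\sqrt n}\xrightarrow{p}1\qquad\text{and}\qquad\frac{2np_{\hat\lambda}(|\beta_j^*|)}{\log n}\xrightarrow{p}1\quad(j\le p_1).$$

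Thus the oracle property holds if and only if the untruncated density is improper for every $\lambda$. The failures are due to the tuning. Whenever $\rho(x)=o(x)$, Lemma 1 in the Appendix gives the oracle property if $n\lambda^2$ diverges slowly enough.

Part (iv) says that the marginal likelihood finds the BIC penalty by itself, whatever the shape of $\rho$. A larger penalty makes the nonzero coefficients too improbable. A smaller one lets the mass of the density escape toward $\pm\bar\beta$, so that the zero coefficients become too improbable. For flat penalties this balance can be located more precisely.

**Theorem 2.** *Under* (C1)–(C3) *and* (P), *if $\rho$ is flat, then*

$$2A\,n\hat\lambda^2=\log n+\log\log n+\log\frac{\bar\beta^2p_2^2}{2A\,p_1^2}+o_p(1),$$

*and the mass that $f_j(\cdot|\hat\lambda,n)$ assigns to $\{|\beta_j|\ge a\hat\lambda\}$ converges in probability to $p_1/p$.*

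The truncated SCAD density therefore acts as a spike and slab prior. Estimating $\lambda$ amounts to estimating the weight of the slab, as George and Foster (2000) and Johnstone and Silverman (2004) do for explicit mixtures. The expansion does not involve $J$, so it is unaffected by the amount of missing information. It does involve $\bar\beta$, in the manner of the paradox of Lindley (1957).

### 3.2. The adaptive LASSO

Let $B=\sum_{j\le p_1}|\beta_j^*|^{1-\gamma}$.

**Theorem 3.** *Under* (C1)–(C3), *the following hold for the penalty* (2.2).

(i) *If $\gamma>1$, then $n\hat\lambda\xrightarrow{p}p_1/B$ and $\tilde\eta$ has the oracle property.*

(ii) *If $\gamma=1$, then $n\hat\lambda\le p/p_1+o_p(1)$ and*

$$\limsup_n\Pr(\tilde\beta_{(2)}=0)\le\Pr(\chi^2_{p_2}\le p\,p_2/p_1)<1.$$

(iii) *If $\gamma<1$, then $n\hat\lambda\xrightarrow{p}p/B$, $\sqrt n(\tilde\eta-\hat\eta_0)\xrightarrow{p}0$, and $\Pr(\tilde\beta_j=0)\to0$ for each $j$.*

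With deterministic tuning, every $\gamma>0$ can give the oracle property (Zou (2006)), so the transition at $\gamma=1$ is caused by (2.3). The value of $n\lambda$ that maximizes the random effects density at $\beta^*$ tends to $p/B$ for every $\gamma$. Part (i) shows that this value is not the limit of $n\hat\lambda$ when $\gamma>1$.

### 3.3. A diverging number of covariates

We now replace (C1)–(C3) by the following complete data model, in which $p_1$, $p_2$ and $\beta^*$ may depend on $n$.

**(C4)** We observe $y\sim N(X\beta^*,I_n)$, where $X^TX=nI_p$. Further, $p_1\ge1$, $p_2\to\infty$, and $2b\le|\beta_j^*|\le\bar\beta-b$ for $j\le p_1$, with $b>0$ fixed.

In particular, $p\le n$. We say that *selection succeeds* if $\{j:\tilde\beta_j\ne0\}=\{1,\dots,p_1\}$. For a standard normal variable $W$, define

$$h_k(z)=\log\int e^{uz-u^2/2}\,\frac{k}{2|z|^\gamma}\,e^{-k|u|/|z|^\gamma}du,\qquad H(k)=Eh_k(W),\qquad c_\gamma=\sup_{k>0}H(k).$$

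We show in the Appendix that $0<c_\gamma<\infty$ and that $H$ has a largest maximizer $k_\gamma<\infty$.

**Theorem 4.** *Assume* (C4), *use ALASSO with $\gamma>1$, and suppose that $p_2/(p_1\log n)\to\zeta\in[0,\infty]$.*

(a) *If $\zeta<(\gamma-1)/(2c_\gamma)$, then selection succeeds with probability tending to one.*

(b) *If $\zeta>(\gamma-1)/(2c_\gamma)$, then $n^{(\gamma+1)/2}\hat\lambda\le k_\gamma+o_p(1)$, and the fraction of the irrelevant covariates that are selected is at least $\Pr(|W|^{1+\gamma}>k_\gamma)-o_p(1)$.*

The transition is abrupt: no irrelevant covariate is selected below it, and a fixed fraction is selected above it. The cause is the double use of the data. If the prior did not depend on $z$, Jensen's inequality would give $H\le0$. Since it does, pure noise has a positive expected log Bayes factor $c_\gamma$. This gain is collected $p_2$ times and eventually outweighs the loss of $\frac12(\gamma-1)\log n$ on each relevant covariate.

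**Theorem 5.** *Assume* (C4) *with $p_2\ge p_1$, and use SCAD with $a>2$. Then $n\hat\lambda^2/x_n\xrightarrow{p}1$, where*

$$x_n=\max\left\{\frac{\log n}{a+1},\ \left(\frac{4p_2}{(a+1)p_1}\right)^{1/3}\right\}.$$

*The probability that selection succeeds tends to one if $\liminf_nx_n/\log p>2$, and to zero if $\limsup_nx_n/\log p<2$.*

For bounded $p_1$, SCAD thus succeeds however fast $p\le n$ grows, while ALASSO fails once $p$ exceeds a constant multiple of $\log n$.

## 4. Examples

### 4.1. Example 1: choice of penalty

Under (C1)–(C3), Theorem 1 gives the oracle property for SCAD, MCP, $\rho(x)=1-e^{-x}$, and the unbounded function $\rho(x)=\log\{1+\log(1+x)\}$. For the LASSO, and for $\rho(x)=2(\sqrt{1+x}-1)$, no covariate is removed in the limit.

The penalty $\rho(x)=\log(1+x)$ lies in between, with $n\hat\lambda^2\xrightarrow{p}1$. In a normal linear model with fixed $p$, unit variance and orthonormal design, it retains covariate $j$ exactly when $|\hat\beta_{0j}|>\hat\lambda$. Each irrelevant covariate is then retained with limiting probability $\Pr(|W|>1)\approx0.32$.

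### 4.2. Example 2: the published simulations

The simulations of Garcia, Ibrahim and Zhu (2010, Table 4.1) have $p=8$, $p_1=3$ and $\gamma=1$. With random effects tuning, ALASSO removed on average between 3.23 and 3.53 of the five irrelevant covariates. Theorem 3 shows that a larger sample does not eliminate such overfitting, and that taking $\gamma=2$ eliminates it in the limit.

In the same table, SCAD dropped about one relevant covariate per dataset at error standard deviation $\sigma=3$, and almost none at $\sigma=1$. Theorem 2 suggests a reason, although it proves nothing at $n=40$. The expansion of $\hat\lambda$ is free of $\sigma$. In an orthonormal design, zero is a local maximizer when the $z$-statistic is below $\sigma\sqrt n\hat\lambda$ in absolute value, so the effective threshold is proportional to $\sigma$.

### 4.3. Example 3: polynomially many covariates

Assume (C4), and let $p=\lfloor n^d\rfloor$ with $1/\{2(a+1)\}<d\le1$. For $a=3.7$ the lower limit is about $0.106$. Let $R=p_2/p_1\ge1$. Up to factors $1+o(1)$ in the boundaries, Theorems 4 and 5 give the following.

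| Range of $R$ | ALASSO, $\gamma>1$ | SCAD |
|---|---|---|
| below $\frac{\gamma-1}{2c_\gamma}\log n$ | succeeds | fails |
| between the two boundaries | fails | fails |
| above $2(a+1)\log^3p$ | fails | succeeds |

## 5. Discussion

We have characterized the concave and adaptive penalties for which the random effects penalty estimator has the oracle property in regular models of fixed dimension. In practice, the results support using it with SCAD or MCP, with attention to the scale of the response and to $\bar\beta$. With ALASSO they support it only for $\gamma>1$, and only when irrelevant covariates are not too numerous.

Our results concern exact integrals and global maximizers, and do not account for Monte Carlo error or local convergence of the EM algorithm. They assume signals of constant size, and the oracle property is not uniform in the parameter (Leeb and Pötscher (2008)). Theorems 4 and 5 require an orthonormal design with complete data, and they leave the critical cases open. It would be of interest to find the corresponding constants for correlated or partly missing covariates.

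## Appendix: Proofs

The letter $K$ denotes a positive constant that may change from line to line. Inequalities involving the data hold on events whose probability tends to one. We use the scale $u=\sqrt n\beta$, and put $\theta=\sqrt n\beta^*$, $Z=\sqrt n\hat\beta_0$ and $N=\bar\beta\sqrt n$. The criterion (2.3) is continuous in $\lambda$ and the bounds below confine its maximization to a compact set, so maximizers exist with probability tending to one.

### A.1. Preliminaries

Assume (C1)–(C3), and let $2b=\min_{j\le p_1}|\beta_j^*|$. Choose a closed ball $U$ about $\eta^*$, of radius less than both $b$ and $\bar\beta-\max_j|\beta^*_j|$, on which (C3) holds and $J(\eta)\succeq2\mu I$ for some $\mu>0$. Then $-n^{-1}\nabla^2\ell_n\succeq\mu I$ on $U$. By the usual argument, $\sqrt n(\hat\eta_0-\eta^*)\to N(0,J^{-1})$. In particular $Z_{(2)}\to N(0,\Sigma)$, where $\Sigma$ is the corresponding block of $J^{-1}$.

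Put $v=\sqrt n(\eta-\hat\eta_0)$ and $R_n(\eta)=\exp\{\ell_n(\eta)-\ell_n(\hat\eta_0)\}$. We have $R_n\le e^{-\mu|v|^2/2}$ on $U$ and $R_n\le e^{-n/K}$ off $U$. Using Taylor's theorem for bounded $v$ and the first of these bounds for large $v$, we get

$$\sup_v\,e^{\mu|v|^2/4}\,\big|1_UR_n-e^{-v^TJv/2}\big|=o_p(1).\tag{A.1}$$

Let $M=\sup_\psi\int R_n\prod_j\pi_j(u_j)\,du$, where the $\pi_j$ are even probability densities that are nonincreasing in $|u|$. Up to a factor free of $\lambda$, (2.3) has this form. Since $|u_j|\ge b\sqrt n$ on $U$ for $j\le p_1$,

$$M\le K\prod_{j\le p_1}\pi_j(b\sqrt n)\prod_{j>p_1}\min\{1,\pi_j(0)\}+e^{-n/K}.\tag{A.2}$$

Taking $\psi=\psi^*$ and integrating only over $\max_j|u_j-\theta_j|\le1$ gives

$$\log M\ge\sum_{j=1}^p\log\int_{\theta_j-1}^{\theta_j+1}\pi_j(u)\,du-O_p(1).\tag{A.3}$$

Both bounds are uniform in the $\pi_j$. Also, $\pi_j(b\sqrt n)\le1/(2b\sqrt n)$.

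Let $g_n(u_{(2)},\psi)=\int e^{-v^TJv/2}du_{(1)}$. Uniformly in $\psi$, this function is Lipschitz in $u_{(2)}$ and is at most $K\exp(-\mu|u_{(2)}-Z_{(2)}|^2/2)$. The quantity $\Lambda_n=\sup_\psi g_n(0,\psi)$ is a constant multiple of $\exp(-Z_{(2)}^T\Sigma^{-1}Z_{(2)}/2)$, so $\log\Lambda_n=O_p(1)$.

The next lemma is the argument of Fan and Li (2001), adapted to random penalties and global maximizers.

**Lemma 1.** *Let $\tilde\eta$ maximize $\ell_n(\eta)-\sum_jP_j(|u_j|)$. Here the $P_j$ are random, continuous, concave and nondecreasing, are differentiable on $(0,\infty)$, and vanish at zero. Let $S=n^{-1/2}\nabla\ell_n(\tilde\eta)$.*

(i) *If $T_n=\max_jP_j'(0+)=O_p(1)$, then $\sqrt n|\tilde\eta-\hat\eta_0|\le\sqrt p\,T_n/\mu$.*

(ii) *If $P_j(|\theta_j|)=o_p(\sqrt n)$ for $j\le p_1$, then $\sqrt n(\tilde\eta-\eta^*)=O_p(1)$, and the entries of $S$ other than those for $\beta_{(2)}$ are $o_p(1)$. If also $P_j'(x)\xrightarrow{p}\infty$ for all $x>0$ and $j>p_1$, then $\tilde\eta$ has the oracle property.*

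**Proof.** In both cases the total penalty at $\eta^*$ is $o_p(n)$, so $\tilde\eta$ is consistent by (C2). Hence the entries of $S$ for $\psi$ vanish and $|S_j|\le P_j'(0+)$ for $j\le p$, while $|S_j|=P_j'(|\tilde u_j|)$ if $\tilde u_j\ne0$. Part (i) follows from strong concavity of $\ell_n$ on $U$.

In (ii), concavity gives $P_j'(b\sqrt n)\le P_j(|\theta_j|)/(b\sqrt n)=o_p(1)$ for $j\le p_1$, which proves the claim about $S$. With $\Delta=\sqrt n|\tilde\eta-\eta^*|$, comparison of $\tilde\eta$ with $\eta^*$ gives

$$-o_p(1)\Delta\le\ell_n(\tilde\eta)-\ell_n(\eta^*)\le O_p(1)\Delta-\mu\Delta^2/2.$$

So $\Delta$ and $S$ are $O_p(1)$. Under the last hypothesis, the equation $|S_j|=P_j'(|\tilde u_j|)$ then fails for $j>p_1$ with probability tending to one, and so $\tilde\beta_{(2)}=0$. Strong concavity in the submodel gives $\sqrt n(\tilde\eta-\hat\eta_T)=o_p(1)$. ∎

For the penalty (2.1), put $t=\sqrt n\lambda$ and $\hat t=\sqrt n\hat\lambda$, and define

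$$P_t(x)=t^2\rho(x/t),\qquad C(t)=\int_{-N}^Ne^{-P_t(|u|)}du,\qquad\pi_t(u)=\frac{e^{-P_t(|u|)}}{C(t)}\quad(|u|\le N).$$

By concavity, $P_t(x)\le tx$ and $P_t(x)/t$ is nondecreasing in $t$. Hence $C$ is nonincreasing, and $\int_{-1}^1e^{-P_t(|u|)}du\ge1/(1+t)$. Since $ye^{-yq}\le e^{-q}$ for $y,q\ge1$, it follows that

$$\pi_t(b\sqrt n)\le(1+t')e^{-P_{t'}(b\sqrt n)}\quad\text{whenever }t\ge t'\text{ and }P_{t'}(b\sqrt n)\ge1.\tag{A.4}$$

### A.2. Proof of Theorem 1

Let $L=\log N$, and write $M(t)$ for $M$ with all $\pi_j=\pi_t$.

*The case $c=\infty$.* By (A.3), $\log M(0)\ge-pL-O_p(1)$. For fixed $\epsilon>0$ we have $P_\epsilon(b\sqrt n)/L\to\infty$. So (A.2) and (A.4) give $\sup_{t\ge\epsilon}\log M(t)/L\xrightarrow{p}-\infty$, and hence $\hat t\xrightarrow{p}0$.

*The case $c<\infty$.* Put $\varrho(x)=\rho(x)/\log x$. For each $\epsilon\in(0,1)$ there is an $x_\epsilon>1$ such that

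$$\varrho(x)\ge\varrho(y)/(1+\epsilon/2)\qquad(y\ge x\ge x_\epsilon).\tag{A.5}$$

This holds by monotonicity if $c=0$, and by convergence if $c>0$. As $\rho$ is nondecreasing, (A.5) implies that $\rho(x)\sim\rho(y)$ whenever $\log x\sim\log y\to\infty$.

Define $t_\pm^2=(1\pm\epsilon)L/\rho(N)$. Then $1/K\le t_\pm^2\le KL$, and so

$$P_{t_\pm}(x)=\{1\pm\epsilon+o(1)\}L\quad\text{uniformly for }b\sqrt n\le x\le N.\tag{A.6}$$

Since $t_+^2\varrho(N/t_+)\to1+\epsilon$, (A.5) gives $P_{t_+}(x)\ge\log(x/t_+)$ for $x_\epsilon t_+\le x\le N$ and large $n$. Therefore $C(t_+)=O(L^{3/2})$. By (A.3) and (A.6), $\log M(t_+)\ge-(1+\epsilon)p_1L-o_p(L)$. As $\epsilon$ is arbitrary,

$$\sup_t\log M(t)\ge-p_1L-o_p(L).\tag{A.7}$$

For $t\ge t_+$, (A.2), (A.4) and (A.6) give
$$\log M(t)\le-(1+\epsilon)p_1L+o(L).$$
For $t\le t_-$, we have $C(t)\ge C(t_-)\ge2Ne^{-P_{t_-}(N)}=N^{\epsilon+o(1)}$. Using $\pi_t(0)=1/C(t)$ and $\pi_t(b\sqrt n)\le K/N$ in (A.2), we get
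$$\log M(t)\le-(p_1+\epsilon p_2)L+o(L).$$
Comparison with (A.7) shows that $t_-<\hat t<t_+$. Together with (A.6), this proves (iv), and hence $\hat t^2\xrightarrow{p}1/c$.

*Selection.* If $c=0$, then $P_{\hat t}(|\theta_j|)=O_p(\log n)$ and $P_{\hat t}'(x)=\hat t\rho'(x/\hat t)\xrightarrow{p}\infty$, so Lemma 1(ii) gives (i). If $c>0$, Lemma 1(i) applies with $T_n=\hat t$, and $\tilde\beta_j=0$ forces $|Z_j|\le\sqrt p\,\hat t/\mu$. The limit of $Z_j$ is a nondegenerate normal for $j>p_1$, and $|Z_j|\xrightarrow{p}\infty$ for $j\le p_1$. This gives (ii) and (iii). ∎

### A.3. Proof of Theorem 2

For flat $\rho$, let $s(t)$ be the integral of $e^{-P_t(|u|)}$ over $|u|\le\min(at,N)$. Let $V_t$ have density $e^{-P_t(|u|)}/s(t)$ on that interval. On $|y|\le at^2$, the function $P_t(|y|/t)$ is at least $A|y|/a$, and it tends to $|y|$ as $t\to\infty$. Dominated convergence gives, as $t\to\infty$ and uniformly in $N\ge1$,

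$$ts(t)\to2,\qquad t^2EV_t^2\to2,\qquad E\big(|V_t|^me^{\sqrt t|V_t|}\big)=O(t^{-m})\quad(m\ge0).\tag{A.8}$$

Put $w(t)=C(t)/s(t)-1$. If $t\to\infty$ and $t=o(N)$, then

$$w(t)=2(N-at)e^{-At^2}/s(t)\sim Nte^{-At^2}.\tag{A.9}$$

By Theorem 1, $\hat t$ lies in $\mathcal T=\{t:L/2\le At^2\le2L\}$. Let $t\in\mathcal T$. On $U$, for $j\le p_1$, we have $\pi_t(u_j)=w/\{2(N-at)(1+w)\}$. For $j>p_1$, write $\pi_t=\nu_t/(1+w)$. Here $\nu_t$ is the density of $V_t$ plus a nonnegative function bounded by $e^{-At^2}/s(t)=o(1)$. By (A.1), (A.8) and the properties of $g_n$,

$$M(t)=\{\Lambda_n+o_p(1)\}(2N)^{-p_1}\frac{w^{p_1}}{(1+w)^p}$$

uniformly on $\mathcal T$. The contribution from outside $U$ is negligible, because it is at most $e^{-n/K}$ and the last two factors exceed a fixed negative power of $n$.

The function $w^{p_1}(1+w)^{-p}$ increases up to $w=p_1/p_2$ and decreases thereafter. By (A.9), $w(t)$ takes this value in $\mathcal T$. Hence $w(\hat t)\xrightarrow{p}p_1/p_2$, and the mass in question is $w/(1+w)\xrightarrow{p}p_1/p$. The expansion follows on taking logarithms in (A.9) and using $\hat t^2/\log n\xrightarrow{p}1/(2A)$. ∎

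### A.4. Proof of Theorem 3

Put $\kappa=n\lambda$ and $\omega_j=n^{(\gamma-1)/2}|Z_j|^{-\gamma}$. Then $P_j(x)=\kappa\omega_jx$ and $\pi_j(u)=(\kappa\omega_j/2)e^{-\kappa\omega_j|u|}$. For $j\le p_1$, $\sqrt n\,\omega_j\xrightarrow{p}|\beta_j^*|^{-\gamma}$. For $j>p_1$, $\omega_j$ tends in probability to infinity if $\gamma>1$ and to zero if $\gamma<1$, while $\log\omega_j=O_p(1)$ if $\gamma=1$.

Let $q=p_1$ if $\gamma>1$ and $q=p$ otherwise, and put $m(\kappa)=M/\prod_{j\le q}(\omega_j/2)$. By (A.2),

$$m(\kappa)\le K\kappa^qe^{-\kappa/K}+o_p(1)\quad\text{uniformly in }\kappa>0.\tag{A.10}$$

For bounded $v$ we have $\sum_{j\le p_1}\omega_j|u_j|=B+o_p(1)$. So (A.1) gives, uniformly on compact subsets of $(0,\infty)$,

$$m(\kappa)=\kappa^qe^{-\kappa B}G_n(\kappa)+o_p(1).$$

If $\gamma>1$, then $G_n=\Lambda_n$, since the priors of the zero coefficients concentrate at zero. If $\gamma\le1$, then

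$$G_n(\kappa)=\sup_\psi\int g_n(u_{(2)},\psi)\exp\Big(-\kappa\sum_{j>p_1}\omega_j|u_j|\Big)du_{(2)}.$$

This function is nonincreasing, and for $\gamma<1$ it tends to a positive constant. In every case $\log G_n(\kappa)=O_p(1)$ for fixed $\kappa$, and so $\log\hat\kappa=O_p(1)$ by (A.10).

The factor $\kappa^qe^{-\kappa B}$ increases up to $q/B$ and decreases thereafter. Thus $\hat\kappa\xrightarrow{p}q/B$ when $\gamma\ne1$. When $\gamma=1$ we have $B=p_1$, and monotonicity of $G_n$ gives $\hat\kappa\le p/p_1+o_p(1)$. Part (i) now follows from Lemma 1(ii), and part (iii) from Lemma 1(i).

For (ii), let $v=\sqrt n(\tilde\eta-\hat\eta_0)$. By Lemma 1(ii), $v=O_p(1)$ and $S=-Jv+o_p(1)$, and only the entries of $S$ for $\beta_{(2)}$ are not $o_p(1)$. These satisfy $|S_j|\le\hat\kappa/|Z_j|$. On the event $\tilde\beta_{(2)}=0$ we have $v_{(2)}=-Z_{(2)}$, and therefore

$$Z_{(2)}^T\Sigma^{-1}Z_{(2)}\le v^TJv=\sum_{j>p_1}Z_jS_j+o_p(1)\le p_2\hat\kappa+o_p(1).$$

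The left side converges in distribution to $\chi^2_{p_2}$. ∎

### A.5. Proof of Theorem 4

Under (C4), the $Z_j$ are independent $N(\theta_j,1)$ variables, and $\max_j|Z_j-\theta_j|\le b\sqrt n/2$. Let $\phi$ be the standard normal density. For any even density $\pi$ that is nonincreasing in $|u|$,

$$\int\phi(Z_j-u)\pi(u)\,du\le\pi(b\sqrt n)+e^{-n/K}\qquad(j\le p_1).\tag{A.11}$$

Keep the notation of Section A.4, and put $k=\kappa n^{(\gamma-1)/2}$. Covariate $j$ is selected exactly when $|Z_j|^{1+\gamma}>\hat k$. Up to a term free of $k$, the log marginal likelihood is $F=p_1F_1+p_2F_2$, where

$$F_1=\frac1{p_1}\sum_{j\le p_1}\log\Big\{\sqrt n\int\phi(Z_j-u)\pi_j(u)\,du\Big\},\qquad F_2=\frac1{p_2}\sum_{j>p_1}h_k(Z_j).$$

For $j\le p_1$ we have $1/K\le\sqrt n\,\omega_j\le K$. Jensen's inequality, the bound $\pi_j\le\kappa\omega_j/2$ and (A.11) give

$$\log\kappa-K(1+\kappa)\le F_1\le K+\min\{\log\kappa,\ \log(e^{-\kappa/K}+e^{-n/K})\}.\tag{A.12}$$

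In particular, $F_1\le K$ for all $\kappa$.

*The noise term.* Write $h_k(z)=\log Ee^{Yz-Y^2/2}$, where $Y$ is Laplace with scale $|z|^\gamma/k$. By Jensen's inequality, $h_k(z)\ge-|z|^{2\gamma}/k^2$. If $|z|^{\gamma+1}\le k/2$, then
$$h_k(z)\le\log Ee^{Yz}=-\log(1-|z|^{2\gamma+2}/k^2).$$
Otherwise we use $h_k(z)\le z^2/2$. Bounding the Laplace density by its maximum gives one more inequality, and altogether

$$|h_k(z)|\le\frac{K(1+|z|^{2\gamma+4})}{k^2},\qquad h_k(z)\le\frac{z^2}2+\log\frac{k}{|z|^\gamma}+K.\tag{A.13}$$

So $H$ is continuous, with $H(0+)=-\infty$ and $H(\infty)=0$. As $k\to\infty$, $k^2h_k(z)\to|z|^{2\gamma}(z^2-1)$, and dominated convergence gives

$$k^2H(k)\to E\{|W|^{2\gamma}(W^2-1)\}=2\gamma E|W|^{2\gamma}>0.$$

Hence $0<c_\gamma<\infty$, and the maximizers of $H$ form a nonempty compact subset of $(0,\infty)$.

By (A.13) and the law of large numbers, $|F_2|\le K/k^2$ and $F_2\le K+\log k$ for all $k$. On compact subsets of $(0,\infty)$, $h_k(z)$ is continuous in $k$ and has an integrable envelope, so $F_2\to H$ uniformly in probability (Jennrich (1969)). Therefore $\sup_kF_2\xrightarrow{p}c_\gamma$.

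*Part* (a). Here $p_2=O(p_1\log n)$, so $F\ge-Kp_1$ at $\kappa=1$. Choose $\epsilon>0$ with $\epsilon+\zeta c_\gamma<(\gamma-1)/2$. Uniformly in $k\le n^\epsilon$,

$$F\le p_1\log n\,\{\epsilon-(\gamma-1)/2+\zeta c_\gamma+o_p(1)\}.$$

Hence $\hat k>n^\epsilon$, and so $p_2|F_2|=o_p(p_1)$ at $\hat k$. It follows that $F_1\ge-K$ there, and (A.12) gives $1/K\le\hat\kappa\le K$. The threshold $\hat k^{1/(1+\gamma)}$ is thus of order $n^{(\gamma-1)/(2\gamma+2)}$. It exceeds $\max_{j>p_1}|Z_j|=O_p(\sqrt{\log n})$ and is smaller than $\min_{j\le p_1}|Z_j|$.

*Part* (b). Here $p_1=o(p_2)$. At $k=k_\gamma$, (A.12) gives
$$F/p_2\ge c_\gamma-(\gamma-1)/(2\zeta)-o_p(1),$$
and the constant on the right is positive. For all $k$, we have $F/p_2\le o(1)+K/k^2$. Hence $\hat k\le K$. By (A.12), $F_1$ at $\hat k$ exceeds its value at $k_\gamma$ by at most a constant. So $F_2\ge c_\gamma-o_p(1)$ at $\hat k$, and it follows that $H(\hat k)\xrightarrow{p}c_\gamma$. Thus $\hat k\le k_\gamma+o_p(1)$, and the law of large numbers gives the stated fraction. ∎

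### A.6. Proof of Theorem 5

We use the notation of Section A.3, with $A=(a+1)/2$. Put

$$I_t(z)=\frac1{s(t)}\int_{-N}^Ne^{uz-u^2/2-P_t(|u|)}du=Ee^{V_tz-V_t^2/2}+O\big(te^{z^2/2-At^2}\big),$$

where the last term is nonnegative. Up to a term free of $t$, the log marginal likelihood is

$$F=\sum_{j\le p_1}\log\int\phi(Z_j-u)\pi_t(u)\,du+\sum_{j>p_1}\log I_t(Z_j)-p_2\log(1+w).$$

*Step 1: the noise term.* Let $m_i=EV_t^i$, and let $\mathrm{He}_i$ denote the Hermite polynomials. We claim that, for all large $t$ and all $z$,

$$\log I_t(z)=\frac{m_2}2\mathrm{He}_2(z)+\frac{m_4}{24}\mathrm{He}_4(z)-\frac{m_2^2}8\mathrm{He}_2(z)^2+O\Big(\frac{1+z^{16}}{t^6}\Big).\tag{A.14}$$

Suppose first that $|z|\le\sqrt t$. Expand $e^{uz-u^2/2}$ in $u$ through degree five. The coefficients are $\mathrm{He}_i(z)/i!$, and the remainder is at most $K(1+z^6)(1+u^6)u^6e^{\sqrt t|u|}$. By symmetry and (A.8),

$$I_t(z)=1+\frac{m_2}2\mathrm{He}_2(z)+\frac{m_4}{24}\mathrm{He}_4(z)+O\Big(\frac{1+z^6}{t^6}\Big).$$

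This is $1+O(1/t)$, and taking logarithms gives (A.14). If $|z|>\sqrt t$, then $-m_2/2\le\log I_t(z)\le z^2/2+K$. The left side of (A.14) and its three main terms are then $O(z^4)$, and $z^4\le z^{16}/t^6$. This proves the claim.

Over $j>p_1$, the sums of $\mathrm{He}_2(Z_j)$ and $\mathrm{He}_4(Z_j)$ are $O_p(\sqrt{p_2})$, and the sum of $\mathrm{He}_2(Z_j)^2$ is $\{2+o_p(1)\}p_2$. Put

$$x=t^2,\qquad x'=\frac{\log n}{2A},\qquad x''=\Big(\frac{2p_2}{Ap_1}\Big)^{1/3},$$

so that $x_n=\max(x',x'')$. Using (A.8) and $\sqrt{p_2}/x\le x_n^{-1/2}p_2/x^2+x_n^{1/2}$, we obtain

$$\sum_{j>p_1}\log I_t(Z_j)=-\{1+o_p(1)\}\frac{p_2}{x^2}+o_p(x_n)\quad\text{uniformly in }x\ge x'/2.\tag{A.15}$$

*Step 2: the main range.* Let $x'/2\le x\le n^{2/3}$. For $j\le p_1$, the density $\phi(Z_j-\cdot)$ has mass at most $e^{-n/K}$ outside $at\le|u|\le N$. Hence $\int\phi(Z_j-u)\pi_t(u)\,du\sim e^{-Ax}/\{s(t)(1+w)\}$ uniformly. Since $\log s(t)=o(x)$,

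$$F=-\{1+o_p(1)\}D(x)-p\log(1+w)+o_p(x_n),\qquad D(x)=Ap_1x+\frac{p_2}{x^2}.\tag{A.16}$$

We have $D'(x)=Ap_1\{1-(x''/x)^3\}$ and $D(x_n)\le\frac32Ap_1x_n$. Moreover, $x_n=O(n^{1/3})$ and $p/p_1\le Kx_n^3$.

Fix $\epsilon\in(0,1/2)$. At $x=(1+\epsilon)x_n$, (A.9) gives $w\le K\sqrt{x_n}\,e^{-\epsilon Ax_n}$, so that $p\log(1+w)=o(p_1)$. Also $D(x)\le(1+\epsilon)D(x_n)$ there. As $\epsilon$ is arbitrary,

$$\sup_tF\ge-D(x_n)-o_p(p_1x_n).\tag{A.17}$$

The formula for $D'$ shows that $D(x)\ge D(x_n)+\epsilon'p_1x_n$ for $x\ge(1+\epsilon)x_n$, where $\epsilon'>0$ depends only on $\epsilon$ and $A$. When $x_n=x''$, the same holds for $x\le(1-\epsilon)x_n$. By (A.16) and (A.17), no such $x$ in the main range is a maximizer.

*Step 3: the remaining ranges.* For $x\ge n^{2/3}$, (A.4), (A.11) and (A.15) give $F\le-p_1n^{2/3}/K$, which is below (A.17).

For $x\le(1-\epsilon)x'$, we have $C(t)\ge2Ne^{-Ax}\ge n^{\epsilon/2}/K$. Each relevant covariate contributes a factor at most $K/\sqrt n$, by (A.11). Each irrelevant one contributes a factor at most $\sqrt{2\pi}\,e^{Z_j^2/2}/C(t)$. Therefore

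$$F\le-\tfrac12p_1\log n-\tfrac\epsilon2p_2\log n+Kp.$$

Now $D(x_n)\le D(x')=\frac12p_1\log n+o(p_2)$. Since $p_2\ge p_1$, we also have $p\le2p_2$ and $p_1x_n\le Kp_2\log n$. So this bound is below (A.17) as well. We conclude that $\hat t^2/x_n\xrightarrow{p}1$.

*Step 4: selection.* For $a>2$ and an orthonormal design, SCAD selects covariate $j$ exactly when $|Z_j|>\hat t$ (Fan and Li (2001)). Since $\hat t=O_p(n^{1/6})$, all relevant covariates are selected. The conclusion follows from $\max_{j>p_1}Z_j^2/\log p\xrightarrow{p}2$. ∎
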